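# SHARP RATES OF ASYMPTOTIC REGULARITY FOR ITERATIVE SEQUENCES OF HALPERN TYPE WITH CESÀRO MEANS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems of Chang, Cho and Zhou for a two-step Halpern iteration with Cesàro means assume that $\|x_n-Tx_n\|\to0$. We determine how fast this residual must decrease for a nonexpansive self-mapping of a bounded convex set when the anchor weights are $a/n+O(n^{-2})$, $a>0$. For arbitrary inner weights it is $O(n^{-1/2})$ in every uniformly smooth or uniformly convex space. For constant inner weights and $a<2$ it is $O(n^{-(2+a)/4})$ in every 2-uniformly smooth space. Matching worst-case lower bounds hold in a three-dimensional 2-uniformly smooth space. In particular, the Shimizu–Takahashi iteration with weights $1/(n+1)$ has the optimal order $n^{-3/4}$ in the class of 2-uniformly smooth spaces, while its order in Hilbert spaces is $n^{-1}$.

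2020 *Mathematics Subject Classification.* 47H09, 47J26.

*Key words and phrases.* Nonexpansive mapping, Halpern iteration, Cesàro mean, asymptotic regularity, lower bound.

In what follows, $E$ is a real Banach space, $D$ is a nonempty bounded closed convex subset of $E$, and $\mathbb E$ denotes expectation.

**Definition 1.** A mapping $T:D\to D$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in D$. Its *Cesàro means* are $A_n=\frac1{n+1}\sum_{j=0}^nT^j$, and $\|x-Tx\|$ is the *residual* of $x$.

**Definition 2.** Let $\rho_E(\tau)=\sup\{\frac12(\|x+\tau y\|+\|x-\tau y\|)-1:\|x\|=\|y\|=1\}$. The space $E$ is *uniformly smooth* if $\rho_E(\tau)=o(\tau)$ as $\tau\to0$, and *$q$-uniformly smooth*, $1<q\le2$, if $\rho_E(\tau)=O(\tau^q)$.

We shall use the following standard facts:

**Proposition 3.** ([11], [16]) (a) *If $E$ is uniformly smooth, then $E^*$ is uniformly convex. If the modulus of convexity of $E^*$ is at least $c\varepsilon^2$, then $E$ is 2-uniformly smooth.*

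(b) *If $E$ is $q$-uniformly smooth, then the derivative of $\|\cdot\|^q$ is $(q-1)$-Hölder continuous on $E$.*

In [8], Halpern introduced the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$. In [13], Sabach and Shtern showed that weights of size $2/n$ give it the residual $O(1/n)$. For weights of size $1/n$ the tight order in normed spaces is $(\log n)/n$; see the account in [2].

In [5], Chang, Cho and Zhou considered, for $u,x_0\in D$ and $\alpha_n,\beta_n\in[0,1]$, the sequence

$$
\begin{cases}y_n=\beta_nx_n+(1-\beta_n)A_nx_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)A_ny_n,\end{cases}\qquad n\ge0.\tag{1}
$$

Their convergence theorems require smoothness of the norm but no uniform convexity, and they take $\|x_n-Tx_n\|\to0$ as a hypothesis. The earlier results bearing on this hypothesis are these:

(I) For $\beta_n\equiv1$, Shimizu and Takahashi [14] proved strong convergence in Hilbert spaces. There the classical bound $\|A_nx-TA_nx\|\le(n+1)^{-1/2}\operatorname{diam}D$ (see [3], [7]) gives the residual $O(\alpha_n+n^{-1/2})$.

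(II) In [15], Shioji and Takahashi extended the convergence theorem to uniformly convex spaces with a uniformly Gâteaux differentiable norm.

(III) In [4], Bruck proved that $\|A_nx-TA_nx\|\to0$ uniformly on $D$ when $E$ is uniformly convex. In [7], Freund and Kohlenbach extracted an explicit rate from his proof. It involves repeated composition of the modulus of convexity and is far from polynomial. For related rates, see [10].

Our aim is to find the true rate for (1) when

$$
\alpha_n=\frac an+O(n^{-2}),\qquad a>0.\tag{2}
$$

We fix such a sequence for the whole paper. Let $R_n(E)$ be the supremum of $\|x_n-Tx_n\|$ over all $D\subset E$ of diameter at most 1 and all $T,u,x_0,\{\beta_k\}$. Let $R_n^\beta(E)$ be the same supremum with $\beta_k\equiv\beta$. We prove that every 2-uniformly smooth space satisfies

$$
R_n(E)=O(n^{-1/2}),\qquad R_n^\beta(E)=O(n^{-(2+a)/4})\quad\text{if }a<2,
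$$

and we construct such a space in which both orders are exact. We know of no earlier lower bound for (1) beyond the trivial order $\alpha_n$.

The lower bounds combine a slow rotation with the familiar device of placing a Lipschitz function in a direction in which the unit sphere is flat. The upper bounds follow two iterates backwards by a random walk. This idea comes from the work of Baillon and Bruck [1] and Cominetti, Soto and Vaisman [6] on the Krasnosel'skiĭ–Mann iteration. Our comparison with a concave function of the separation is in the spirit of Ishii and Lions [9].

The positive constants $c,C$, the $O$-terms and the meaning of "large" may depend on $E$, on $\{\alpha_n\}$ and on the fixed parameters of a statement. They never depend on $D,T,u,x_0$, on the indices, or on a variable sequence $\{\beta_n\}$. We put

$$
t_0=1,\qquad t_{n+1}=t_n+(2-\beta_n)\frac n2 .
$$

Four lemmas are needed. The first concerns rotations of the plane.

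**Lemma 4.** *Let $N$ be large, $0<\eta\le1$, $\theta=\eta N^{-3/2}$ and $\zeta=\exp(i\theta-\eta^2N^{-2})$. Let $\{h_n\}$ be the sequence* (1) *for the mapping $h\mapsto\zeta h$ of the unit disc, with $u=h_0=1$.*

(a) *If $\beta_n\equiv\beta$, $a<2$ and $\eta=1$, then for distinct $m,n\in[N,2N]$,*

$$
|h_n|\ge cN^{-a/4},\qquad |h_n-h_m|\ge cN^{-(2+a)/4}.
$$

(b) *Let $\eta$ be a sufficiently small absolute constant. Whatever the $\beta_k$ with $k<\sqrt N$ are, one can choose $\beta_k\in\{0,1\}$ for $\sqrt N\le k<N$ so that $|h_N|\ge1/10$.*

*Proof.* Put $m_k=\frac1{k+1}\sum_{j=0}^k\zeta^j$ and $g_k=m_k(\beta_k+(1-\beta_k)m_k)$, so that $h_{k+1}=\alpha_k+(1-\alpha_k)g_kh_k$ and $|g_k|\le1$. For $k\le2N$ we have $m_k=1+ik\theta/2+O(\eta^2/N)$, and hence

$$
g_k=\exp\big(i\theta(t_{k+1}-t_k)+O(\eta^2/N)\big).\tag{3}
$$

Fix $n_1\ge1$ with $\alpha_k\le1/2$ for $k\ge n_1$. Put $\pi_n=\prod_{k=n_1}^{n-1}(1-\alpha_k)$ and $\Pi_n=\pi_n\prod_{k=n_1}^{n-1}g_k$. By (2), $\pi_n\sim c_0n^{-a}$ with $c_0>0$. By (3), $|\Pi_n|\asymp n^{-a}$ for $n_1\le n\le2N$. Also,

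$$
\frac{h_n}{\Pi_n}=h_{n_1}+\sum_{k=n_1}^{n-1}\frac{\alpha_k}{\Pi_{k+1}}.\tag{4}
$$

(a) For $\theta^{-1/2}\le k\le2N$, let

$$
z_k=\frac{\alpha_k}{1-(1-\alpha_k)g_k},\qquad w_k=\frac{h_k-z_k}{\Pi_k}.
$$

By (3), the denominator of $z_k$ has imaginary part at least $ck\theta$ in modulus. It changes by $O(\theta)$ from $k$ to $k+1$, since $|m_{k+1}-m_k|\le|1-\zeta|$ and $\alpha_{k+1}-\alpha_k=O(k^{-2})$. Together with the recursion for $h_k$, this gives

$$
|z_k|\le\frac C{\theta k^2},\qquad|z_{k+1}-z_k|\le\frac C{\theta k^3},\qquad w_{k+1}-w_k=\frac{z_k-z_{k+1}}{\Pi_{k+1}}.\tag{5}
$$

Let $L\ge1$ and $k_0=\lceil L\theta^{-1/2}\rceil$. Since $a<2$, summation of (5) yields

$$
|w_n-h_{k_0}/\Pi_{k_0}|\le CL^{a-2}\theta^{-a/2},\qquad k_0\le n\le2N,
$$

with $C$ independent of $L$. Put $\omega=(2-\beta)/4$, so that $t_k=\omega k^2+O(k)$. Reading (4) as a Riemann sum, we get

$$
\lim_{N\to\infty}\theta^{a/2}\frac{h_{k_0}}{\Pi_{k_0}}=\frac a{c_0}\int_0^Lv^{a-1}\exp(-i\omega v^2)\,dv .
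$$

As $L\to\infty$, the integral tends to $\frac12\Gamma(a/2)(i\omega)^{-a/2}\ne0$. Fixing a large $L$, we conclude that $|w_n|\ge c\theta^{-a/2}$. Thus $|\Pi_nw_n|\ge cN^{-a/4}$ on $[N,2N]$. Since $z_n=O(N^{-1/2})$ there, the first inequality follows.

Now let $N\le m<n\le2N$ and $l=n-m$. By (5),

$$
h_n-h_m=(\Pi_n/\Pi_m-1)\Pi_mw_m+O(lN^{-3/2}).
$$

We have $|\Pi_n/\Pi_m|\le\pi_n/\pi_m\le1-cl/N$. So the first term has modulus at least $clN^{-1-a/4}$, and the second is negligible. It remains to see that $|\Pi_n/\Pi_m-1|\ge cN^{-1/2}$. For $l\ge\sqrt N/2$ this follows from the bound on the modulus. For smaller $l$, (3) shows that $\Pi_n/\Pi_m$ has argument in $[N^{-1/2}/4,\pi/2]$, which also suffices.

(b) Put $\phi_k=\theta t_k$. For $\sqrt N\le k<N$, choose successively $\beta_k=1$ if $\cos\phi_k\ge0$ and $\beta_k=0$ otherwise. The weights $p_k=\alpha_k\pi_N/\pi_{k+1}$, $n_1\le k<N$, have sum $1-\pi_N$. By (3) and (4),

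$$
|h_N|\ge\sum_kp_k\cos\phi_k-C\eta^2-o(1),
$$

where $C$ is absolute. Fix $\tau\in(0,1)$. The indices $k<\tau N$ have total weight at most $\tau^a+o(1)$. Divide the others into blocks on which $\lfloor\phi_k/2\pi\rfloor$ is constant. Each block has $O_{\tau,\eta}(\sqrt N)$ elements. Hence $k$ and $p_k\sim ak^{a-1}N^{-a}$ are constant on it up to a factor $1+o(1)$, and the two incomplete blocks have weight $o(1)$.

In a complete block, $\phi_k$ advances by $k\theta/2$ where the cosine is nonnegative and by $k\theta$ elsewhere. These steps tend to zero. So the mean of $\cos\phi_k$ over the block tends, uniformly, to

$$
\frac{2\cdot2-2}{2\pi+\pi}=\frac2{3\pi}>\frac15 .
$$

As $\tau$ is arbitrary, $\sum p_k\cos\phi_k\to2/(3\pi)$, and (b) follows. □

The next lemma is a variant of the well-known fact that the spaces in question have uniform normal structure.

**Lemma 5.** *Let $E$ be uniformly smooth or uniformly convex. There is $\delta\in(0,1)$ such that $\mathbb E\|Y-\mathbb EY\|\le(1-\delta)\Delta$ for every random vector $Y$ with values in a finite set of diameter at most $\Delta$.*

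*Proof.* Assume that $\Delta=1$, $\mathbb EY=0$ and $\mathbb E\|Y\|=1-\eta$. Take independent copies $Y_1,Y_2,Y_3$, and unit functionals $f_i$, each depending only on $Y_i$, with $f_i(Y_i)=\|Y_i\|$. The six nonnegative variables $1-f_i(Y_i-Y_j)$, $i\ne j$, have mean $\eta$. So, for some outcome, $f_i(Y_i-Y_j)\ge1-6\eta$ for all $i\neq j$.

The vectors $v=Y_1-Y_2$ and $w=Y_1-Y_3$ of the unit ball then satisfy $\|v+w\|\ge2-12\eta$ and $\|v-w\|\ge1-6\eta$. This bounds $\eta$ from below if $E$ is uniformly convex.

We also have $\|f_i-f_j\|\ge2-12\eta$ for $i\ne j$. If $E^*$ is uniformly convex and $\eta$ is small, this forces $\|f_i+f_j\|<2/3$, which contradicts $2f_1=(f_1+f_2)+(f_1+f_3)-(f_2+f_3)$. □

For the remaining two lemmas let $\operatorname{diam}D\le1$. A *position* $\xi$ is one of the formal symbols $T^jx_n$, $T^jy_n$ with $0\le j\le n$, and $X_\xi$ is the point it denotes. We call $n$ its *level* and $j$ its *counter*. Its *clock* $\tau_\xi$ is $t_n+j$ for $T^jx_n$ and $t_n+(1-\beta_n)n/2+j$ for $T^jy_n$.

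For a pair of positions, $n$ will denote the larger level, $t$ the larger clock, and $s$ the distance between the clocks. Then $n^2/5\le t\le n^2$ for large $n$, and the smaller level $m$ satisfies

$$
\tfrac14(n-m)(n-1)\le t_n-t_m\le s+\tfrac32n.\tag{6}
$$

A *move* of a pair consists of a slide followed by a jump. The *slide* subtracts the smaller counter, called its *length*, from both counters. Then a position with counter zero (the first, if there are two) *jumps*, using fresh randomness, as follows:

- In an *outer jump*, $x_{k+1}$ becomes $T^Uy_k$, where $U$ is uniform on $\{0,\dots,k\}$.
- In an *inner jump*, $y_k$ becomes $T^Vx_k$, where $V=0$ with probability $\beta_k$, and otherwise $V$ is uniform on $\{0,\dots,k\}$.

Moves will be made only at large levels. The jumps of each position are alternately inner and outer, and every jump preserves the clock in expectation. A slide does not increase $\|X_\xi-X_{\xi'}\|$. So, by (1) and convexity of the norm, as long as the levels are at least $n/2$,

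$$
\text{distance before a move}\le\mathbb E(\text{distance after it})+C/n.\tag{7}
$$

Let $\Delta_n$ be the diameter of the set of points $X_\xi$ whose levels lie in $[n-51,n]$.

**Lemma 6.** *Let $E$ be uniformly smooth or uniformly convex. There is $\vartheta\in(0,1)$ such that every pair with $n$ large and $s\le10n$ has its levels in $[n-46,n]$ and satisfies*

$$
\|X_\xi-X_{\xi'}\|\le\vartheta\Delta_n+C/n .
$$

*Proof.* The assertion on the levels follows from (6). Put $k=n-50$. With probability $\beta_k$, let $Y$ be a uniformly chosen term of $A_{k-1}y_{k-1}$, that is, one of the points $T^jy_{k-1}$, $0\le j<k$. Otherwise let $Y$ be a uniformly chosen term of $A_kx_k$. Then $\|y_k-\mathbb EY\|\le\alpha_{k-1}$.

For $0\le d\le k$, we use $\|T^dy_k-T^jz\|\le\|y_k-T^{j-d}z\|$ when $j\ge d$, and the bound $\Delta_n$ when $j<d$. This gives $\mathbb E\|T^dy_k-Y\|\le\mathbb E\|y_k-Y\|+d\Delta_n/k$. By Lemma 5,

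$$
\|T^dy_k-y_k\|\le(1-\delta+d/k)\Delta_n+2\alpha_{k-1}.\tag{8}
$$

Move the pair, and stop after the first slide which leaves one position at $y_k$. This takes at most 200 jumps, and the final distance is at most $\Delta_n$. We may draw in advance, independently for the two positions, all the variables $U,V$ needed to reach $y_k$.

A position with level $m$ and counter $j$ needs $m-k\in[4,50]$ outer jumps and at most 50 inner jumps. Put $\eta=10^{-5}\delta$. Consider the event that, for both positions, every $V$ is at most $\eta n$ and every $U$ is within $\eta n$ of the corresponding number $(2n-j)/(m-k)\in[n/50,n/2]$. For large $n$, its probability is at least $p=(\eta/2)^{200}$.

On this event, the total length of the slides that each position needs to reach $y_k$ is within $100\eta n$ of $2n$. The two totals differ by some $d\le200\eta n$, which is smaller than every $U$. Hence we stop at the pair $\{y_k,T^dy_k\}$, and $d/k\le\delta/2$. Now (7) and (8) give the result with $\vartheta=1-p\delta/2$. □

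Pairs with $s>10n$ will be treated by a comparison function. For $0\le\nu\le1$ and $0<\varepsilon\le1$, put

$$
\psi_\nu(v)=\begin{cases}2v-v^{2-\nu},&0\le v\le1,\\ v^\nu,&v\ge1,\end{cases}\qquad\rho=\varepsilon t^{3/4},\qquad\Phi_\nu(s,t)=\Big(\frac\rho t\Big)^\nu\psi_\nu\Big(\frac s\rho\Big).
$$

The function $\psi_\nu$ is concave and $C^1$, and it lies between $\min(v,v^\nu)$ and twice this number. Let either $b=r=0$ or $0<b<r\le1$, and set

$$
\Phi=\Phi_b-\kappa\Phi_r,\qquad\kappa=\frac{b(1-b)}4,\qquad e=\frac1n\Big[\Big(\frac ns\Big)^r+\Big(\frac st\Big)^r\Big].
$$

For $t\ge1$ and $0\le s\le t$ we have $\Phi_r\le2\Phi_b$ and $\Phi_b\ge s/t$. Therefore

$$
\frac s{2t}\le\frac12\Phi_b\le\Phi\le\Phi_b.\tag{9}
$$

**Lemma 7.** *One can choose $\varepsilon$ so that the following holds. Take a pair with $n$ large and $10n<s\le t/100$, and assume that $s\le\rho/2$ if $b=0$. Make five moves. Let $S$ be the expected total length of their slides, and let $s',t'$ be the final values of $s,t$. Then*

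$$
\Big(1+\frac{bS}t\Big)\Phi(s,t)-\mathbb E\Phi(s',t')\ge ce-C\,\frac{\Phi(s,t)}s .
$$

*Proof.* By (6), the levels stay above $n/2$. A jump changes a clock by at most $n$, so the order of the two clocks is preserved, and

$$
|s'-s|\le5n,\qquad|t'-t|\le10n,\qquad\mathbb Es'=s,\qquad\mathbb Et'=t-S .
$$

One position jumps at least three times, so it makes an outer jump and later jumps again. The five increments of $s$ are martingale differences, and an outer jump has conditional variance at least $n^2/48$. With probability at least $2^{-5}$, every outer jump produces a counter of at least $n/4$, and slides must exhaust this counter before the same position jumps again. Thus

$$
\mathbb E(s'-s)^2\ge n^2/48,\qquad n/128\le S\le5n .
$$

First we vary $s$. Define $W_\nu=(\rho^2/(st))^\nu$ for $s\le\rho$ and $W_\nu=(\rho/s)^2(s/t)^\nu$ for $s>\rho$. In these two ranges, $-\rho^2\partial_s^2\Phi_\nu$ equals $(2-\nu)(1-\nu)W_\nu$ and $\nu(1-\nu)W_\nu$, respectively, except at $s=\rho$. Moreover, $W_r\le W_b$ when $\rho^2/t\le s\le t$, and $\rho^2/t\le n$.

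Write $W=W_b(s,t)$. By the choice of $\kappa$, or by $s\le\rho/2$ if $b=0$, we have $-\partial_s^2\Phi(\cdot,t)\ge c_1\rho^{-2}W$ almost everywhere on $[s/2,3s/2]$. Taylor's formula gives

$$
\mathbb E\Phi(s',t)\le\Phi(s,t)-c_2\varepsilon^{-2}W/n,\tag{10}
$$

where $c_1,c_2>0$ depend only on $b$.

Next we vary $t$. We have

$$
t\,\partial_t\Phi_\nu=(\rho/t)^\nu\chi_\nu(s/\rho),\qquad\chi_\nu(v)=-\tfrac\nu4\psi_\nu(v)-\tfrac34v\psi_\nu'(v).
$$

The function $\chi_\nu$ is locally Lipschitz, and $|\chi_\nu|+v|\chi_\nu'|\le C\psi_\nu$ almost everywhere. So $\partial_t\Phi$ varies by at most $Cn\Phi(s,t)/(st)$ on $[s-5n,s+5n]\times[t-10n,t+10n]$. It follows that

$$
\mathbb E\big[\Phi(s',t')-\Phi(s',t)\big]\le-S\,\partial_t\Phi(s,t)+C\Phi(s,t)/s.\tag{11}
$$

Further, $\chi_\nu+\nu\psi_\nu$ vanishes for $v\ge1$ and equals $-\frac32(1-\nu)(v-v^{2-\nu})\in[-2,0]$ for $v\le1$. Hence

$$
t\,\partial_t\Phi+b\Phi\ge-2W+\kappa(r-b)\Phi_r.\tag{12}
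$$

Since $2S/t\le50/n$, we choose $\varepsilon$ with $c_2\varepsilon^{-2}\ge51$. By (10)–(12), the left side in the lemma is at least

$$
W/n+\kappa(r-b)S\Phi_r/t-C\Phi/s .
$$

If $s\le\rho$, then $W\ge c(n/s)^r$ and $s/t\le n/s$, so the first term is at least $ce$. If $s>\rho$, then $0<b<r$, $\Phi_r=(s/t)^r$ and $n/s\le Cs/t$, so the second term is at least $ce$. □

We turn to the main results. For Hilbert spaces $H_1,H_2$, give $H_1\times H_2$ the norm whose unit ball is

$$
\tfrac12\{(h,v):|h|\le1,\ |v|\le1\}+\tfrac12\{(h,v):|h|^2+|v|^2\le1\}.
$$

Since $(h,v)=\frac12(h,2v)+\frac12(h,0)$, we have

$$
\max(|h|,|v|)\le\|(h,v)\|\le\max(|h|,2|v|).\tag{13}
$$

The dual norm of $f=(f_1,f_2)$ is $\frac12(|f_1|+|f_2|)+\frac12|f|$, where $|f|$ is the Hilbert norm. For $f,g$ on the dual unit sphere,

$$
2-\|f+g\|\ge\tfrac12(|f|+|g|-|f+g|)\ge c\,\Big|\frac f{|f|}-\frac g{|g|}\Big|^2\ge c'\|f-g\|^2 .
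$$

So the space is 2-uniformly smooth by Proposition 3. Let $E_3=\mathbb C\times\mathbb R$ and $E_\infty=\ell_2(\mathbb C)\times\ell_2(\mathbb R)$ carry this norm, as real spaces.

**Theorem 8.** *Assume* (2)*, and let $\beta\in[0,1]$.*

(i) *For large $n$, $R_n(E_3)\ge cn^{-1/2}$. If $a<2$, then also $R_n^\beta(E_3)\ge cn^{-(2+a)/4}$.*

(ii) *In $L^p[0,1]$, $2<p<\infty$, the same bounds hold with an additional factor $n^{-2/p}$.*

(iii) *If $a<2$ and $\beta_n\equiv\beta$, there are a compact convex set $D\subset E_\infty$, a nonexpansive $T:D\to D$ and $u=x_0\in D$ such that*

$$
\|x_n-Tx_n\|\ge\frac{c}{n^{(2+a)/4}\log n}\quad\text{for all large }n.
$$

*For every $a>0$, there are such $D,T,u$ and a sequence $\{\beta_n\}\subset\{0,1\}$ for which $\|x_n-Tx_n\|\ge c/(\sqrt n\log\log n)$ for infinitely many $n$.*

*Proof.* Let $N$ be large. In the situation of Lemma 4 (a), put $\gamma=(2+a)/4$ and $I=\{N,\dots,2N\}$. In that of Lemma 4 (b), put $\gamma=1/2$ and $I=\{N\}$. Let $f(h)$ be the distance from $h$ to $\Sigma=\{h_n:n\in I\}$. For $0<\mu\le1/2$, define

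$$
D=\{(h,v):|h|\le1,\ 0\le v\le1\},\qquad T(h,v)=(\zeta h,\mu f(h)),\qquad u=x_0=(1,0).
$$

Then $T(D)\subset D$ and $x_n=(h_n,v_n)$ for some $v_n\ge0$. For $n\in I$, the second coordinate of $x_n-Tx_n$ is $v_n$. We claim that

$$
v_n\ge c\mu N^{-\gamma},\qquad n\in I.\tag{14}
$$

Let $h'$ be the first coordinate of $y_{n-1}$. Then $1\ge|h'|\ge|h_n|-\alpha_{n-1}\ge cN^{1/2-\gamma}$, and

$$
v_n\ge\frac\mu{2n}\sum_{j=0}^{n-2}f(\zeta^jh').
$$

Take $\sigma=c'N^{-\gamma}$, with the constant $c'$ so small that distinct points of $\Sigma$ are at least $\sigma$ apart and $\sigma\le|h'|\theta N/2$. The integer $l=\lfloor\sigma/(2\theta|h'|)\rfloor$ is at most $N/4$ and tends to infinity with $N$. So, for $0\le j\le n/2$,

$$
|\zeta^{j+l}h'-\zeta^jh'|=(1+o(1))\,\sigma/2\in[\sigma/3,2\sigma/3].
$$

Whether these two points have the same nearest point in $\Sigma$ or different ones, the triangle inequality gives $f(\zeta^jh')+f(\zeta^{j+l}h')\ge\sigma/3$. Summation over $j$ proves (14).

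(i) Take $\mu=1/2$. By (13), $T$ is nonexpansive in $E_3$ and $\|x_N-Tx_N\|\ge v_N$. It remains to rescale $D$ to diameter 1.

(ii) Take $\mu=(\eta^2N^{-2}/2)^{1/p}$. Then $|\zeta|^p+\mu^p\le1$, so $T$ is nonexpansive for the norm $(|h|^p+|v|^p)^{1/p}$. This space embeds isometrically in $L^p[0,1]$: use a fixed multiple of $\operatorname{Re}(h\exp(4\pi ix))$ on $[0,1/2]$ and the constant $2^{1/p}v$ on $(1/2,1]$. Apply (14) and rescale.

(iii) For each large $k$, take the example of (i) with $N=N_k$, scale it by $1/k$, and place it in the $k$-th coordinates of $E_\infty$. The product of the domains is compact and convex, and the product mapping is nonexpansive by (13). The iteration acts coordinatewise. Hence $\|x_n-Tx_n\|\ge cN_k^{-\gamma}/k$ for $n$ in the $k$-th set $I$.

For the first assertion take $N_k=2^k$. For the second take $N_k=2^{2^k}$. The ranges $[\sqrt{N_k},N_k)$ are then disjoint, so the choices in Lemma 4 (b) can be made successively within one sequence $\{\beta_n\}$. □

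**Theorem 9.** *Assume* (2)*. Let $T:D\to D$ be nonexpansive, and let $\{x_n\}$ be given by* (1).

(i) *If $E$ is uniformly smooth or uniformly convex, then, for any $\{\beta_n\}\subset[0,1]$,*

$$
\max_{0\le j\le n}\|x_n-T^jx_n\|\le Cn^{-1/2}\operatorname{diam}D,\qquad n\ge1.
$$

(ii) *If $E$ is $q$-uniformly smooth, $\beta_n\equiv\beta$, $0<b\le a/2$ and $b<q-1$, then*

$$
\max_{0\le j\le n}\|x_n-T^jx_n\|\le Cn^{-(1+b)/2}\operatorname{diam}D,\qquad n\ge1.
$$

*Proof.* We may assume that $\operatorname{diam}D\le1$. Put $b=r=0$ in (i) and $r=q-1$ in (ii). With $\gamma=(1+b)/2$, it suffices to prove

$$
\Delta_n\le Cn^{-\gamma}\quad\text{for large }n.\tag{15}
$$

In (i), let $Z_\xi=X_\xi$. In (ii), we spread the effect of the anchor evenly along the clock: for a position of level $m$, let

$$
Z_\xi=X_\xi+\lambda_m(\tau_\xi-t_m)(u-A_my_m),\qquad\lambda_m=\frac{\alpha_m}{t_{m+1}-t_m}\ \ (m\ge1),\quad\lambda_0=0.
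$$

By (1) and the preservation of the expected clock, both kinds of jump preserve this vector exactly in expectation. In either case $\|Z_\xi-X_\xi\|\le C/(m+1)$. Put $G(\xi,\xi')=\|Z_\xi-Z_{\xi'}\|$, so that $G\le C$.

Fix $\varepsilon$ by Lemma 7, and let

$$
\Psi(s,t)=\Phi(s,t)+Kt^{-\gamma/2}.
$$

Since $\psi_b(v)\le2v$, we have $\Phi=O(t^{-\gamma/2})$ when $s=O(\sqrt t)$. So there is $C_0$, independent of $K$, such that every pair with levels in $[m-51,m]$ satisfies

$$
(K-1)t_m^{-\gamma/2}\le\Psi\le(K+C_0)t_m^{-\gamma/2}\tag{16}
$$

once $m$ is large in terms of $K$. We fix $K>2$ with $\vartheta(K+C_0)\le K-2$, where $\vartheta$ comes from Lemma 6.

Given $N$, let $M$ be the maximum of $G/\Psi$ over the finitely many pairs with levels at most $N$. By (16), for large $m\le N$,

$$
\Delta_m\le M(K+C_0)t_m^{-\gamma/2}+C/m.\tag{17}
$$

Thus (15) follows if we bound $M$ independently of $N$.

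Take a maximizing pair, with parameters $n,s,t$, and write $G_0=M\Psi(s,t)\le C$. We may suppose that $M$ exceeds a large constant. Then $\Psi(s,t)$ is small. By (9), this implies that $n$ is large, that $s\le t/100$, and that $s\le\rho/2$ if $b=0$.

(I) *Suppose that $s\le10n$.* Lemma 6, (16) and (17) give

$$
M(K-1)t_n^{-\gamma/2}\le G_0\le M(K-2)t_n^{-\gamma/2}+C/n .
$$

Hence $M\le Cn^{\gamma-1}\le C$.

(II) *Suppose that $s>10n$.* Make five moves. We claim that each of them, with slide length $d$, satisfies

$$
G(\text{before})+\frac{bd}tG_0\le\mathbb E\,G(\text{after})+Ce,\tag{18}
$$

where the expectation is over its jump. In (i) this is (7).

In (ii), put $\Omega=Mt^{-\gamma/2}\ge1/n$. By (17), each of the two points $X_\xi$ stays within $O(\Omega)$ of its initial value during the five moves. It also stays within $O(\Omega)$ of $A_my_m$, where $m$ is its current level. By (9), $G_0\ge cMt^{-b/4}\min(s/\rho,1)$. Therefore

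$$
\frac\Omega{G_0}\le C\max\Big(\frac ns,\,t^{-1/4}\Big)\le C\Big(\frac ns+\frac st\Big).\tag{19}
$$

Let the slide take $(\xi,\xi')$, of levels $m,l$, to $(\bar\xi,\bar\xi')$. Put

$$
P=X_\xi-X_{\xi'},\qquad Q=X_{\bar\xi}-X_{\bar\xi'},\qquad B=Z_{\bar\xi}-Z_{\bar\xi'}-Q .
$$

Then $\|P\|\le\|Q\|$, $\|B\|\le C/n$, $\|P-Q\|\le C\Omega$ and $\|P+B\|=G_0+O(\Omega)$.

Since $\beta_n$ is constant, (2) gives $\lambda_m=a/(2t_m)+O(n^{-3})$. Also $|t_m-t|\le Cs$, and the same holds for $l$. So both $\lambda_m$ and $\lambda_l$ equal $\lambda+O(s/n^4)$, where $\lambda=a/(2t)\ge b/t$. Consequently,

$$
\begin{aligned}Z_\xi-Z_{\xi'}&=P+B+d\lambda_m(u-A_my_m)-d\lambda_l(u-A_ly_l)\\&=(1-d\lambda)(P+B)+O(s/n^3+\Omega/n).\end{aligned}
$$

The error is $O(e)$ by (19) and $G_0\le C$. Taking norms, we obtain

$$
G(\xi,\xi')+d\lambda G_0\le\|P+B\|+Ce.\tag{20}
$$

Integrate the derivative of $\|\cdot\|^q$ along the segments $[P,P+B]$ and $[Q,Q+B]$. By Proposition 3 (b) and $\|P\|\le\|Q\|$,

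$$
\|P+B\|^q\le\|Q+B\|^q+C\Omega^r/n .
$$

If $\|P+B\|\ge G_0/2$, the inequality $x^r(x-y)\le x^q-y^q$ for $x\ge y\ge0$ now yields

$$
\|P+B\|\le\|Q+B\|+\frac Cn\Big(\frac\Omega{G_0}\Big)^r.\tag{21}
$$

Otherwise $G_0\le C\Omega$, and (21) follows from $\|P+B\|\le\|Q+B\|+2\|B\|$. By (19), the last term of (21) is $O(e)$. Finally, $\|Q+B\|=G(\bar\xi,\bar\xi')\le\mathbb E\,G(\text{after})$, because the jump preserves $Z$ in expectation. With (20), this proves (18).

Adding the five inequalities (18) and using the definition of $M$, we get

$$
M\Big[\Big(1+\frac{bS}t\Big)\Psi(s,t)-\mathbb E\Psi(s',t')\Big]\le Ce .
$$

The term $Kt^{-\gamma/2}$ contributes at least $-Cn^{-1-\gamma}$ to the bracket. This is $o(e)$, since $e\ge cn^{-1-r/2}$ and $\gamma>r/2$. Lemma 7 therefore gives

$$
cMe\le Ce+CM\Phi(s,t)/s .
$$

As $M\Phi\le G_0\le C$ and $1/s\le e$, we conclude that $M\le C$. This proves (15). □

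Combining these results, we obtain the exact orders:

**Theorem 10.** *Assume* (2)*, and let $\beta\in[0,1]$.*

(i) *Every 2-uniformly smooth space $E$ satisfies*

$$
R_n(E)=O(n^{-1/2}),\qquad R_n^\beta(E)\le\begin{cases}Cn^{-(2+a)/4},&0<a<2,\\ n^{-1+o(1)},&a\ge2.\end{cases}
$$

*For $E=E_3$ we have $R_n\asymp n^{-1/2}$, $R_n^\beta\asymp n^{-(2+a)/4}$ if $a<2$, and $R_n^\beta=n^{-1+o(1)}$ if $a\ge2$.*

(ii) *In a nonzero Hilbert space, $R_n\asymp R_n^\beta\asymp1/n$ for every $a>0$.*

*Proof.* The mapping $T=0$ on $[0,1]$ with $u=1$ shows that $R_n^\beta(E)\ge\alpha_{n-1}$ in every nonzero space. The rest of (i) follows from Theorems 8 and 9, with $b=a/2$ if $a<2$ and with $b\uparrow1$ otherwise.

For (ii), let $z=A_ny_n$. The variance identity and nonexpansiveness give

$$
\begin{aligned}(n+1)\|z-Tz\|^2&=\sum_{j=0}^n\|T^jy_n-Tz\|^2-\sum_{j=0}^n\|T^jy_n-z\|^2\\&\le\|y_n-Tz\|^2\le(\|y_n-Ty_n\|+\|y_n-z\|)^2\le4\Delta_n^2 .\end{aligned}
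$$

By (15), $\Delta_n\le Cn^{-1/2}$. Hence $\|x_{n+1}-Tx_{n+1}\|\le2\alpha_n+\|z-Tz\|\le C/n$. □

**Remark 11.** For $a=1$ and $\beta=1$, the worst-case residual in $E_3$ has order exactly $n^{-3/4}$, whereas Halpern's original iteration gives $O((\log n)/n)$. Thus the Cesàro means cost a power of $n$, even when each mean is counted as a single step. By Theorem 8 (ii), they also cost a power of $n$ in $L^p$ for $p>8$. The same bound shows that no exponent larger than $3/4$ is valid in all spaces that are both uniformly convex and 2-uniformly smooth.

**Remark 12.** Our standing assumptions on $T$ and $D$ cover the mappings of [5]. If $T$ has a fixed point, an unbounded domain can be replaced by its intersection with a ball about that point containing $u$ and $x_0$. Theorems 6 and 8 of [5] are stated for asymptotically nonexpansive mappings with constants $k_j\ge1$ and $\sum(e_n-1)<\infty$, where $e_n=\frac1{n+1}\sum_{j=0}^nk_j$. Since $e_n-1\ge(k_1-1)/(n+1)$ for $n\ge1$, this condition forces $T$ to be nonexpansive.

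**Remark 13.** We have not determined the exact exponents in an individual space $L^p$, $p\ne2$, or the factor $n^{o(1)}$ for $a\ge2$. We also do not know whether the exponent $(2+a)/4$, $a<2$, remains valid for constant inner weights in every uniformly smooth space.

## References

[1] J. B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, Lecture Notes in Pure and Appl. Math. **178** (1996), 51–81.

[2] M. Bravo, R. Cominetti and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996.

[3] H. Brézis and F. E. Browder, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc. **82** (1976), 959–961.

[4] R. E. Bruck, *On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces*, Israel J. Math. **38** (1981), 304–314.

[5] S. S. Chang, Y. J. Cho and H. Zhou, *Approximations of the iterative sequences for asymptotically nonexpansive mappings in Banach spaces*, East Asian Math. J. **24** (2008), 125–137.

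[6] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.

[7] A. Freund and U. Kohlenbach, *R. E. Bruck, proof mining and a rate of asymptotic regularity for ergodic averages in Banach spaces*, arXiv:2204.04100.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[9] H. Ishii and P. L. Lions, *Viscosity solutions of fully nonlinear second-order elliptic partial differential equations*, J. Differential Equations **83** (1990), 26–78.

[10] U. Kohlenbach and S. Saeidi, *Effective rates for nonlinear ergodic averages*, preprint.

[11] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer-Verlag, Berlin, 1979.

[12] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.

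[13] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim. **27** (2017), 640–660.

[14] T. Shimizu and W. Takahashi, *Strong convergence to common fixed points of families of nonexpansive mappings*, J. Math. Anal. Appl. **211** (1997), 71–83.

[15] N. Shioji and W. Takahashi, *A strong convergence theorem for asymptotically nonexpansive mappings in Banach spaces*, Arch. Math. **72** (1999), 354–359.

[16] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
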